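\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[nohead]{geometry}
\usepackage{enumitem}
\usepackage[round,comma]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\N}{\mathcal N}
\newcommand{\uv}{\underline v}
\newcommand{\ov}{\overline v}

\title{Public Transfers in Exact Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mechanisms whose participants care about what an aftermarket believes. Bos and Pollrich (2026) approximate any outcome attainable with hidden transfers by an $\varepsilon$-equilibrium with public transfers, using payments that grow without bound. We obtain such an approximation in exact equilibrium. It suffices that, at beliefs near the prior, payoffs are smooth in the agent's own type and the gain from winning has positive slope. For expected transfers of bounded variation, a nondecreasing gain is enough. Without any condition on this gain, the result is false. When payments are capped at $B$ the error is $O(1/B)$. Under the first set of conditions it is $O(1/B^2)$ if payoffs are also smooth in beliefs. Both rates are optimal in the worst case. Finally, assuming only continuous payoffs, we characterize the outcomes that can be approximated with uniformly bounded public transfers, which answers a question of Bos and Pollrich. Every such outcome can be implemented exactly.
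\end{abstract}

\section{Introduction}

A bidder often has reason to care about what outsiders learn from an auction. She may later resell the object, compete with those who watched her bid, or simply value her reputation. A designer who keeps payments confidential can manage these concerns with two separate instruments: money provides incentives, and announcements provide information. Once payments are published, money does both.

\citet{BP26} ask how much the designer loses as a result. Their Theorem 1 shows that any outcome implementable with hidden transfers and explicit signals is within $\varepsilon$ of an $\varepsilon$-Bayes-Nash equilibrium of a mechanism with public transfers. Their mechanism writes the signal into the payment and collects the money that is owed on a rare event. The result has two limitations. The agents must be willing to forgo small gains, and the realized payments diverge as $\varepsilon\to0$.

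Neither limitation is easy to remove. On the rare event the aftermarket learns more than intended, and different types value this differently. With a continuum of types there is no slack in the incentive constraints to absorb the effect. Letting the agents reoptimize does not settle the matter, because a change in strategies changes the aftermarket's beliefs and hence the payoffs themselves. As for the size of payments, a bounded payment whose mean varies with the type must carry a non-negligible amount of information about it.

We prove three theorems. Theorem \ref{thm:main}, the main result, replaces the $\varepsilon$-equilibrium by an exact one. It covers every outcome attainable with hidden transfers if, at beliefs near the prior, payoffs are smooth in the agent's own type and the gain from winning has positive slope. If that gain is only nondecreasing, with no smoothness at all, it covers every such outcome whose expected transfers have bounded variation. With payments capped at $B$, the error is $O(1/B)$. In the smooth case it falls to $O(1/B^2)$ when payoffs are also smooth in beliefs. Accuracy $\varepsilon$ then takes payments of order $\varepsilon^{-1/2}$, whereas the rare-event construction uses payments of order $\varepsilon^{-1}$.

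Theorem \ref{thm:sharp} gives three counterexamples. They show that neither rate can be improved, even with $\varepsilon$-equilibria, and that the outcome cannot in general be matched exactly. They also show that some condition on the gain from winning is needed: under the assumptions of \citet{BP26} alone, every exact equilibrium with public transfers may be far from the target.

Theorem \ref{thm:bounded} answers the question, left open in the conclusion of \citet{BP26}, of when uniformly bounded transfers suffice. It needs only continuous payoffs. We give a formula for the smallest cap that permits arbitrarily good approximation, and show that every larger cap permits exact implementation.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets out the model. Section \ref{sec:results} contains the theorems, their proofs and some applications. Section \ref{sec:concl} lists what remains open.

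\section{Related Literature}\label{sec:lit}

The closest paper is \citet{BP26}. The model is theirs, as are the ideas of encoding a signal in a payment and of collecting transfers on a rare event. Their construction keeps allocation probabilities and expected transfers exact and relaxes equilibrium. Ours does the reverse, and Theorem \ref{thm:sharp} shows that one cannot always have both. They also note an exact equivalence for optimal auctions with the linear signaling concerns of \citet{BP25}. \citet{Dworczak} introduces mechanisms that disclose information only through a random cutoff, and shows that they can be made incentive compatible for all monotone aftermarkets. Our Lemma \ref{lem:cutoff} uses a noisy version of his device to collect payments. \citet{RiveraMora} proves a revelation principle for belief-dependent preferences, for a given regime of observability.

\medskip

The idea of hiding a type behind a random payment appears in \citet{EEM}. They minimize the mutual information between the price and the winner's valuation, and find that stochastic payments are optimal under interim participation constraints. The two-point lotteries we use are a form of randomized response \citep{Warner,DJW}. In our setting the information that still leaks enters the agents' payoffs, so its effect on incentives has to be undone. \citet{KMY} replace private by public communication in a fixed Bayesian game. Their designer observes the types and does not have to elicit them.

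\medskip

Running a strictly truthful mechanism with small probability is a familiar way to obtain exact incentives \citep{AM,NST}. There are also general transformations from approximate to exact Bayesian incentive compatibility \citep{DW,CFPS}. These methods take the value of each outcome as given. Here it depends on the mechanism through Bayes' rule, which is why Lemma \ref{lem:fixed} combines the usual convexity argument for incentive compatibility \citep{Rochet} with a fixed point in beliefs. The condition in Theorem \ref{thm:bounded} is a spanning condition in the tradition of \citet{CM} and \citet{MR}.

\section{Preliminaries}\label{sec:model}

There are $n\ge1$ agents and one object. Agent $i$'s type lies in a nondegenerate interval $V_i=[\uv_i,\ov_i]\subset\R_+$. Types are independent, with prior $P=P_1\otimes\dots\otimes P_n$ on $V=\prod_iV_i$. Profiles are written in bold. An allocation is an element $k$ of $K=\{0,\dots,n\}$, where $k=0$ means that the object is not sold. If the aftermarket holds the belief $F\in\Delta(V)$, agent $i$ receives $u_i(v_i,k,F)-t_i$, where
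\[
u_i(v_i,k,F)=v_i\one_{\{k=i\}}+\Phi_i(v_i,k,F).
\]
As in the proof of \citet[Theorem 1]{BP26}, each $\Phi_i$ is continuous when $\Delta(V)$ has the weak topology. Hence $|u_i|\le\bar u$ for some constant $\bar u$.

\paragraph{Mechanisms and Outcomes.} A mechanism maps private messages to a random allocation and random transfers. In a \emph{signaling mechanism} the aftermarket sees $k$ and a signal chosen by the mechanism. In a \emph{public transfers mechanism} it sees $(k,\mathbf t)$ and nothing else. The latter has \emph{cap} $B$ if $|t_i|\le B$ always holds. All message and signal spaces are standard Borel, and all maps are Borel.

An \emph{equilibrium} consists of possibly mixed strategies and a belief for each observation. The beliefs form a version of the conditional distribution of $\mathbf v$, transfers are integrable both ex ante and for each type, and every type of every agent best responds. We sometimes call this an \emph{exact} equilibrium. In an \emph{$\varepsilon$-equilibrium}, each type may fall short of a best response by at most $\varepsilon$.

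The \emph{outcome} is $o=(x,T,U)$. Here $x(k\mid\mathbf v)$ is the probability of allocation $k$ at the profile $\mathbf v$, and $T_i(v_i)$ and $U_i(v_i)$ are the interim expected transfer and payoff. The \emph{distance} between two outcomes is the supremum of the absolute differences between these numbers, over all agents, allocations and types. A \emph{signaling outcome} is the outcome of an equilibrium of a signaling mechanism.

\paragraph{Reduced Forms.} Let $Y=K\times\Delta(V)$. An equilibrium of a signaling mechanism induces a distribution $\kappa(dy\mid\mathbf v)$ of $y=(k,F)$ at each profile. The gross payoff of type $v$ of agent $i$ from imitating type $r$ is
\[
W_i(v,r)=\iint u_i(v,y)\,\kappa(dy\mid r,\mathbf v_{-i})\,P_{-i}(d\mathbf v_{-i}).
\]
The law of iterated expectations and the equilibrium conditions give
\begin{gather}
F\text{ is the conditional distribution of }\mathbf v\text{ given }y=(k,F),\label{eq:bayes}\\
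W_i(v,r)-T_i(r)\le W_i(v,v)-T_i(v)=U_i(v)\quad\text{for all }i,v,r.\label{eq:ic}
\end{gather}
A \emph{reduced form} of $o$ is any kernel $\kappa$ that has allocation probabilities $x$ and satisfies \eqref{eq:bayes} and \eqref{eq:ic}. Each one implements $o$: announce $F$ and charge $T_i(r_i)$ in private. By \eqref{eq:ic}, $T_i$ is bounded, and $U_i$ is continuous because it is the maximum of an equicontinuous family.

\paragraph{Conditions on Payoffs.} Write $|\nu|$ for the total variation norm of a signed measure. For $f:V_i\to\R$ let
\[
\|f\|=\max\{\sup|f|,\ \sup|f'|,\ \operatorname{Lip}(f')\},
\]
with $\|f\|=\infty$ if $f$ is not differentiable. For $\eta_0>0$, the set $\N=\{F:|F-P|\le\eta_0\}$ is convex and weakly compact. The following conditions are imposed only where stated.
\begin{itemize}
\item[(M)] \emph{Monotone gain.} For some $\eta_0>0$, the function $v\mapsto u_i(v,i,F)-u_i(v,0,G)$ is nondecreasing for all $i$ and all $F,G\in\N$.
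\item[(R)] \emph{Regularity.} For some $\eta_0,L,c>0$, all $i,k,v$ and all $F,G\in\N$,
\[
\|u_i(\cdot,k,F)\|\le L\qquad\text{and}\qquad\partial_v\big[u_i(v,i,F)-u_i(v,0,G)\big]\ge c.
\]
\item[(S)] \emph{Smoothness in beliefs.} There is a constant $L'$ such that for all $i,k$ and $F\in\Delta(V)$, some linear map $\mathcal L$ from signed measures to functions on $V_i$ satisfies, for all $\nu$ and all $G\in\Delta(V)$,
\[
\|\mathcal L\nu\|\le L'|\nu|,\qquad\|u_i(\cdot,k,G)-u_i(\cdot,k,F)-\mathcal L(G-F)\|\le L'|G-F|^2.
\]
\end{itemize}
By continuity and the Arzel\`a--Ascoli theorem, the norm bound in (R) implies that
\begin{equation}\label{eq:c1}
F\mapsto u_i(\cdot,k,F)\text{ is continuous from $\N$, with the weak topology, to }C^1(V_i).
\end{equation}
Given the norm bound, it is therefore enough to check the slope condition at $F=G=P$ and then shrink $\eta_0$. At the prior it reads
\begin{equation}\label{eq:slope}
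1+\partial_v\Phi_i(v,i,P)-\partial_v\Phi_i(v,0,P)>0\quad\text{for all }v\in V_i.
\end{equation}

Under (M) or (R) we set $\eta=\min\{1/4,\eta_0/8\}$. Suppose an event has probability in $[\frac12-\eta,\frac12+\eta]$ at every type profile. The posterior after that event has a density with respect to $P$ that is within $8\eta$ of one, so it belongs to $\N$.

\section{Results}\label{sec:results}

We begin with the main theorem and its proof. We then show that it is sharp, turn to bounded transfers, and close with applications.

\begin{thm}[Approximation in Exact Equilibrium]\label{thm:main}
Let $o=(x,T,U)$ be a signaling outcome.
\begin{enumerate}[label=(\roman*)]
\item Suppose that (R) holds, or that (M) holds and each $T_i$ has bounded variation. Then there are constants $C$ and $B_0$ such that, for every $B\ge B_0$, some direct public transfers mechanism with cap $B$ has an exact truthful equilibrium whose outcome is within $C/B$ of $o$.
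\item If (R) and (S) hold, the same is true with $C/B^2$ in place of $C/B$.
\end{enumerate}
In both parts, every type of every agent is at least as well off as in $o$. The constants depend on $o$ only through a bound on the $|T_i|$ and, when (M) is used, on their total variations.
\end{thm}

The proof uses three lemmas. Call a direct mechanism \emph{transparent} if it draws a public label $\omega$ from a standard Borel space, and the allocation and the charges $\tau_1(\omega),\dots,\tau_n(\omega)$ are functions of that label. Beliefs are computed under truthful reporting. The first lemma refines the encoding of \citet{BP26} so that it has no effect on expected payments.

\begin{lem}\label{lem:code}
Let $\gamma>0$. For every transparent mechanism with $|\tau_i|\le b$ there is a direct public transfers mechanism with cap $b+\gamma$ that yields, at each report profile, the same distribution of $(k,F)$ and the same expected transfers.
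\end{lem}

\begin{proof}
Take a Borel injection $\iota$ of the label space into $[0,1)$. Its image is Borel and its inverse is Borel. Given $\omega$, round $\tau_1(\omega)/\gamma-\iota(\omega)$ at random to an adjacent integer $j$, preserving the mean. Set $t_1=\gamma(j+\iota(\omega))$, and $t_i=\tau_i(\omega)$ for $i>1$. Then $\E[t_1\mid\omega]=\tau_1(\omega)$ and $|t_1-\tau_1(\omega)|\le\gamma$. The fractional part of $t_1/\gamma$ reveals $\omega$, and conditional on $\omega$ the transfers are independent of the reports. We may therefore assign to $(k,\mathbf t)$ the belief attached to $\omega$.
\end{proof}

Fix an agent $i$ and Borel functions $D:V_i\times V_i\to\R$ and $h:V_i\to\R$. Consider a transparent mechanism that uses only $i$'s report and charges only $i$. Let $A(v,r)$ be her expected payoff in it, net of charges, when her type is $v$ and she reports $r$. We call the mechanism a \emph{$(D,h)$-corrector} if
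\[
r\mapsto A(v,r)+D(v,r)+h(r)\quad\text{is maximized at }r=v,\text{ for every }v\in V_i.
\]
Thus a corrector collects an unpaid bill $h$ and offsets a payoff distortion $D$. Below, $A^0(v)$ denotes a term that does not depend on the report.

\begin{lem}\label{lem:cutoff}
Under (M) there is a constant $C_0$ with the following property. If $\sup|h|$ and the total variation of $h$ are at most $H>0$, then there is a $(0,h)$-corrector whose charges are at most $C_0(1+H)$ in absolute value, and whose expected charge at each report $r$ is within $C_0$ of $h(r)$.
\end{lem}

\begin{proof}
Write $h=h(\uv_i)+h_1-h_{-1}$, where $h_1$ and $h_{-1}$ are nondecreasing with values in $[0,H]$. Draw $\sigma\in\{-1,1\}$ and $a\in[0,H]$ uniformly and independently. The set $I=\{r:h_\sigma(r)>a\}$ is an upper interval of $V_i$, and
\begin{equation}\label{eq:layer}
\E\big[2H\sigma\one_I(r)\big]=h(r)-h(\uv_i)\quad\text{for every }r.
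\end{equation}
Give the object to $i$ with probability $\frac12+\eta\one_I(r)$, and otherwise keep it. The label is $(\sigma,a,k)$.

Given $(\sigma,a)$, let $G^1$ and $G^0$ be the posteriors after $k=i$ and $k=0$. Both lie in $\N$, so $\theta(v)=u_i(v,i,G^1)-u_i(v,0,G^0)$ is nondecreasing. Let $v^*=\inf I$, with $v^*=\ov_i$ if $I$ is empty. Charge
\[
h(\uv_i)+\big(\eta\,\theta(v^*)+2H\sigma\big)\,\frac{\one_{\{k=i\}}-\frac12}{\eta}.
\]
This is a function of the label, and its absolute value is at most $H+\bar u+H/\eta$. Given $(\sigma,a)$, the fraction has mean $\one_I(r)$. By \eqref{eq:layer}, the expected charge is $h(r)+\eta\,\E[\theta(v^*)\one_I(r)]$, which is within $2\eta\bar u$ of $h(r)$. It follows that
\[
A(v,r)+h(r)=A^0(v)+\eta\,\E\big[\one_I(r)\big(\theta(v)-\theta(v^*)\big)\big].
\]
The difference $\theta(v)-\theta(v^*)$ is nonnegative for $v\in I$ and nonpositive for $v\notin I$. Hence $r=v$ maximizes the integrand for every $(\sigma,a)$.
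\end{proof}

Expected transfers need not have bounded variation, because the signal may depend on the type in an arbitrary way. The next lemma handles all bounded $h$ and also allows a distortion.

\begin{lem}\label{lem:fixed}
Under (R) there are constants $\rho>0$ and $C_0$ with the following property. If $\sup|h|\le H$ and $\|D(\cdot,r)\|\le\rho$ for all $r$, then there is a $(D,h)$-corrector whose charges are at most $C_0(1+H)$ in absolute value, and whose expected charge at each report $r$ is within $C_0$ of $h(r)$.
\end{lem}

\begin{proof}
Let $J=1+2L/c$ and $\Lambda=(1+L)J/(2c^2)$. Choose $\rho\in(0,\frac12]$ such that
\begin{equation}\label{eq:rho}
\rho\big(4L\Lambda+(1+L)/c\big)\le\eta/2,
\end{equation}
and put $b=JL+(H/\rho+J+4L^2\Lambda)/\eta$.

\medskip
\emph{Step 1: the mechanism.} It has four labels, and is described by two functions $w$ and $\ell$ of the report.
\begin{itemize}
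\item With probability $1-\rho$, nothing is charged. Agent $i$ receives the object with probability $\frac12+w(r)/(1-\rho)$ (label $1$), and otherwise the designer keeps it (label $0$).
\item With probability $\rho$, the designer keeps the object. Agent $i$ pays $b$ with probability $(1+\ell(r))/2$ (label $+$), and otherwise pays $-b$ (label $-$).
\end{itemize}
For now, attach arbitrary beliefs $\mathbf G=(G^1,G^0,G^+,G^-)\in\N^4$ to the labels. Define
\[
\theta(v)=u_i(v,i,G^1)-u_i(v,0,G^0),\qquad\chi(v)=\tfrac12\big[u_i(v,0,G^+)-u_i(v,0,G^-)\big].
\]
By (R), $\|\theta\|\le2L$, $\theta'\ge c$ and $\|\chi\|\le L$. The agent's payoff is
\begin{equation}\label{eq:A}
A(v,r)=A^0(v)+w(r)\theta(v)+\rho\,\ell(r)\chi(v)-\rho\,b\,\ell(r).
\end{equation}

\emph{Step 2: incentives for given beliefs.} For a differentiable $f$, let $\Pi_rf=f(r)-f'(r)\theta(r)/\theta'(r)$. This is linear in $f$, and $|\Pi_rf|\le J\|f\|$. Define, in this order,
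\begin{align*}
\ell(r)&=\frac{h(r)+\Pi_rD(\cdot,r)+\rho\Lambda\,\theta(r)^2}{\rho\,(b-\Pi_r\chi)},\\
e_r(v)&=D(v,r)+\rho\,\ell(r)\chi(v),\\
w(r)&=2\rho\Lambda\,\theta(r)-e_r'(r)/\theta'(r).
\end{align*}
These functions are Borel. The choice of $b$ gives $|\ell|\le\eta$. Hence $\|e_r\|\le\rho(1+L)$, and \eqref{eq:rho} gives $|w|\le\eta/2$. So within each of the two branches, both labels have probabilities in $[\frac12-\eta,\frac12+\eta]$.

Let $f_r=e_r-\big(e_r'(r)/\theta'(r)\big)\theta$. Then $f_r(r)=\Pi_re_r$, and the definition of $\ell$ can be rewritten as
\begin{equation}\label{eq:charge}
\rho\,b\,\ell(r)=h(r)+f_r(r)+\rho\Lambda\,\theta(r)^2.
\end{equation}
Moreover $f_r'(r)=0$ and $\operatorname{Lip}(f_r')\le\rho(1+L)J=2c^2\rho\Lambda$. Since $\theta'\ge c$,
\begin{equation}\label{eq:taylor}
f_r(v)-f_r(r)\le\rho\Lambda\,c^2(v-r)^2\le\rho\Lambda\big(\theta(v)-\theta(r)\big)^2.
\end{equation}
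Substituting \eqref{eq:charge} and the definition of $w$ into \eqref{eq:A} yields
\[
A(v,r)+D(v,r)+h(r)=A^0(v)+\rho\Lambda\,\theta(v)^2+\Big[f_r(v)-f_r(r)-\rho\Lambda\big(\theta(v)-\theta(r)\big)^2\Big].
\]
By \eqref{eq:taylor} the bracket is nonpositive, and it vanishes at $r=v$.

\medskip
\emph{Step 3: consistent beliefs.} Let $\Psi(\mathbf G)$ be the four posteriors that Bayes' rule assigns to the labels when reports are truthful and $w,\ell$ are constructed from $\mathbf G$. By the probability bounds of Step 2, $\Psi$ maps $\N^4$ into itself.

Suppose $\mathbf G_m\to\mathbf G$ weakly in $\N^4$. By \eqref{eq:c1}, the corresponding functions $\theta$ and $\chi$ converge in $C^1$. All terms in the definitions of $\ell$ and $w$ are bounded and the denominators are bounded away from zero, so $\ell$ and $w$ converge uniformly. The four posteriors then converge in total variation. Thus $\Psi$ is a continuous map of a nonempty compact convex subset of a locally convex space into itself, and by the Schauder--Tychonoff theorem it has a fixed point.

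At a fixed point the beliefs are correct, so by Step 2 the mechanism is a $(D,h)$-corrector. Its charges are at most $b$ in absolute value, and $b$ is affine in $H$. By \eqref{eq:charge}, its expected charge is within $J(1+L)+4L^2\Lambda$ of $h(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a reduced form $\kappa$ of $o$. Let $\bar T\ge1$ bound the $|T_i|$ and, when (M) is used, their total variations. Constants in $O(\cdot)$ depend only on $\bar T$ and the environment, and $B$ is large.

We build a transparent mechanism that runs a \emph{main branch} with probability $1-\delta$ and, for each $i$, a $(D_i,h_i)$-corrector for agent $i$ with probability $\delta/n$. The branch is drawn independently of the reports and is part of the label. Beliefs can therefore be computed branch by branch.

\medskip
\emph{Construction for (i).} The main branch draws $y=(k,F)$ from $\kappa(\cdot\mid\mathbf r)$, publishes it, and charges nothing. By \eqref{eq:bayes} the belief is $F$, so agent $i$'s payoff in this branch is $W_i(v,r)$. Set
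\[
\delta=\frac{2C_0n\bar T}{B},\qquad D_i=0,\qquad h_i=\frac{n(1-\delta)}{\delta}\,T_i.
\]
Lemma \ref{lem:cutoff} or Lemma \ref{lem:fixed}, with $H=n\bar T/\delta$, provides the correctors. Their charges are at most $C_0+B/2\le B-2$ in absolute value.

\medskip
\emph{Construction for (ii).} The main branch draws $y$ as before. Independently, it draws signs $\xi\in\{-1,1\}^n$ with probability
\[
\lambda_\xi(\mathbf r)=\prod_{j=1}^n\frac12\Big(1+\frac{\xi_jT_j(r_j)}{B-2}\Big).
\]
It publishes $(y,\xi)$ and charges agent $i$ the amount $(B-2)\xi_i$, whose mean is $T_i(r_i)$. By \eqref{eq:bayes}, the belief after $(k,F,\xi)$ is
\[
F^\xi(d\mathbf v)=\frac{\lambda_\xi(\mathbf v)}{p_\xi}\,F(d\mathbf v),\qquad\text{where }p_\xi=\int\lambda_\xi\,dF.
\]
We have $2^n\lambda_\xi=1+O(1/B)$ uniformly. Hence $|F^\xi-F|=O(1/B)$ and $\lambda_\xi(\mathbf r)-p_\xi=O(1/B)$, for every $F$ and every $\mathbf r$. Since $\sum_\xi p_\xi(F^\xi-F)=0$, the signed measure
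\[
\nu=\sum_\xi\lambda_\xi(\mathbf r)(F^\xi-F)=\sum_\xi\big(\lambda_\xi(\mathbf r)-p_\xi\big)(F^\xi-F)
\]
satisfies $|\nu|=O(1/B^2)$. By (S) there is a constant $C_1>0$ such that, for all $i,k,F,\mathbf r$,
\[
\Big\|\sum_\xi\lambda_\xi(\mathbf r)\,u_i(\cdot,k,F^\xi)-u_i(\cdot,k,F)\Big\|\le L'|\nu|+L'\max_\xi|F^\xi-F|^2\le\frac{C_1}{B^2}.
\]
This bound survives averaging over $y$ and the other agents' types. Agent $i$'s payoff in the main branch is therefore $W_i(v,r)-T_i(r)+Z_i(v,r)$, with $\|Z_i(\cdot,r)\|\le C_1/B^2$ for every $r$. Set
\[
\delta=\frac{nC_1}{\rho B^2},\qquad D_i=\frac{n(1-\delta)}{\delta}\,Z_i,\qquad h_i=0.
\]
Then $\|D_i(\cdot,r)\|\le\rho$, and Lemma \ref{lem:fixed} provides correctors whose charges are at most $C_0\le B-2$ in absolute value.

\medskip
\emph{Equilibrium.} Agent $i$'s report plays no role in the other agents' correctors. In both constructions her total payoff is thus, up to a term that does not depend on $r$,
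\[
(1-\delta)\big[W_i(v,r)-T_i(r)\big]+\frac\delta n\big[A_i(v,r)+D_i(v,r)+h_i(r)\big],
\]
where $A_i$ is her payoff in her own corrector. The first bracket is maximized at $r=v$ by \eqref{eq:ic}, and the second by the definition of a corrector. So truthful reporting is an exact equilibrium.

\medskip
\emph{Accuracy.} The main branch has allocation probabilities $x$, so these change by at most $\delta$. In both constructions the interim expected charge is $(1-\delta)T_i+O(\delta)=T_i+O(\delta)$. Gross payoffs differ from $W_i(v,v)$ by at most $2\bar u\delta$ in (i), and by at most $2\bar u\delta+C_1/B^2$ in (ii). The outcome is therefore within $C_2\delta$ of $o$, for some constant $C_2$.

Finally, reduce every charge by the constant $C_2\delta\le1$. This leaves beliefs and incentives unchanged, keeps the distance at most $2C_2\delta$, and gives each type at least $U_i(v)$. Lemma \ref{lem:code} with $\gamma=1$ turns the result into a public transfers mechanism with cap $B$.
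\end{proof}

The construction uses a small chance of obtaining the object to repair the damage that payments do to incentives. Money alone cannot do this in general, since all types value money equally and may value reputation differently. The object is valued more by higher types, and offering it with a probability close to one half keeps beliefs near the prior, where (M) and (R) apply. The faster rate in (ii) comes from spreading the leak over the whole main branch. Beliefs there move by $O(1/B)$, but the first-order effects of these movements cancel, even for an agent who lies.

\begin{thm}[Sharpness]\label{thm:sharp}
For each of the following statements there is an environment, with each $\Phi_i$ continuous and nondecreasing in $v_i$, and a signaling outcome $o$, with a deterministic allocation rule and smooth $T_i$, for which it holds.
\begin{enumerate}[label=(\roman*)]
\item Condition (R) holds. For all $B\ge1$ and $\varepsilon\ge0$, every $\varepsilon$-equilibrium outcome of a public transfers mechanism with cap $B$ is at distance at least $1/(2160B)$ from $o$.
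\item Conditions (R) and (S) hold, and the same is true with the bound $2/(720B)^2$. Moreover, no exact equilibrium of a public transfers mechanism, capped or not, has the allocation probabilities and expected transfers of $o$.
\item Condition (S) and the norm bound in (R) hold. The exact equilibrium outcomes of all public transfers mechanisms, capped or not, are bounded away from $o$.
\end{enumerate}
\end{thm}

\begin{proof}
For (i) and (ii), take two agents with types uniform on $[0,1]$. Let $g(v)=v^2-v+\frac16$. Then $|g|\le\frac16$ and
\[
\int_0^1g(v)\,dv=\int_0^1vg(v)\,dv=0,\qquad\int_0^1v^2g(v)\,dv=\frac1{180}.
\]
Put $m_i(F)=\int g(v_i)\,F(d\mathbf v)$. Let $\Phi_i=-|m_i(F)|$ in (i) and $\Phi_i=-m_i(F)$ in (ii). Both environments satisfy (R), and the second satisfies (S).

Consider the second-price auction with hidden payments and no signal. Under truthful bidding, the posterior densities of the winner's and the loser's types are $2v$ and $2(1-v)$. So $m_i=0$ whoever wins, and truthful bidding is an equilibrium. In its outcome $o$, type $v$ wins with probability $v$, and $T_i(v)=U_i(v)=v^2/2$.

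Take an $\varepsilon$-equilibrium with public transfers and cap $B$, at distance $d$ from $o$. We may assume $d\le1/120$, since otherwise both bounds hold. Let $\widehat Q,\widehat T,\widehat U$ be agent 1's interim winning probability, transfer and payoff, and write $m=m_1(F)$. Her interim aftermarket payoff is
\[
R(v)=\widehat U(v)-v\widehat Q(v)+\widehat T(v),
\]
so $|R|\le3d$. Since $m=\E[g(v_1)\mid k,\mathbf t]$,
\begin{equation}\label{eq:leak}
\E[t_1m]=\E[t_1g(v_1)]=\E[\widehat T(v_1)g(v_1)].
\end{equation}
The right side is at least $1/360-d/6\ge1/720$. Hence $\E|m|\ge1/(720B)$. In (i) we have $\E|m|=-\E R(v_1)\le3d$, which gives the first bound. In (ii) we have
\begin{equation}\label{eq:var}
\E[m^2]=\E[g(v_1)m]=-\E[g(v_1)R(v_1)].
\end{equation}
This is at most $d/2$ and at least $(\E|m|)^2$, which gives the second bound.

Now suppose that, in (ii), an exact equilibrium has $\widehat Q(v)=v$ and $\widehat T(v)=v^2/2$. Incentive compatibility gives $\widehat U(v)\ge\widehat U(r)+(v-r)r$ for all $v,r$. So $\widehat U(v)-v^2/2$ is constant, and therefore $R$ is constant. The identities \eqref{eq:leak} and \eqref{eq:var} do not require a cap. By \eqref{eq:var}, $m=0$ almost surely, and then \eqref{eq:leak} reads $0=1/360$, a contradiction.

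\medskip
For (iii), take one agent with type $v$ uniform on $[0,2]$, and write $z=v-1$. Let $\psi$ be a smooth even function with values in $[0,1]$, not identically zero and supported in $[-\frac1{10},\frac1{10}]$. Define
\[
g(z)=\psi(z-\tfrac12)-\tfrac12\psi(z-\tfrac14)-\tfrac12\psi(z-\tfrac34).
\]
The three terms have disjoint supports in $(0,1)$. The positive part of $g$ is $g^+(z)=\psi(z-\frac12)$, and
\[
\E[g(z)]=\E[zg(z)]=0,\qquad\E[zg^+(z)]>0.
\]
Choose a smooth \emph{even} function $a$ with values in $[0,1]$, equal to $1$ where $g>0$ and to $0$ where $g<0$. Let $m(F)=\int z\,dF$ and $q(F)=\int g(z)\,dF/\E[g(z)^2]$. Define $\Phi_1$ by
\[
u_1(v,k,F)=\alpha v+a(z)\,q(F)-z\,m(F),
\]
where the constant $\alpha$ is large enough that $\Phi_1=u_1-v\one_{\{k=1\}}$ increases in $v$. This payoff is smooth in $v$ and affine in $F$. It satisfies (S) and the norm bound in (R).

Consider the signaling mechanism that never sells and, after the report $z'$, charges $g^+(z')$ and sends $s\in\{-1,1\}$ with probability $(1+sg(z'))/2$. The posterior after $s$ has density $1+sg$ with respect to $P$, so $m=0$ and $q=s$. Type $z$ obtains $\alpha v+a(z)g(z')-g^+(z')$. This is at most $\alpha v$, with equality at $z'=z$. Hence truthful reporting is an equilibrium. Call its outcome $o$.

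Take any exact equilibrium with public transfers. Type $2-v$ does not gain by imitating type $v$. Average this inequality over $v$. Since $2-v$ has the same distribution as $v$, the transfers cancel, and since $a$ is even we obtain
\[
0\le\E\big[u_1(v,k,F)-u_1(2-v,k,F)\big]=2\alpha\E[z]-2\E[z\,m(F)]=-2\E[m(F)^2].
\]
Thus $m(F)=0$ almost surely. The transfer is observed, so the interim transfer $\widehat T$ satisfies $\E[z\widehat T]=\E[t_1m(F)]=0$. As $|z|\le1$, it follows that $\sup|\widehat T-g^+|\ge\E[zg^+(z)]>0$.
\end{proof}

In the environment of part (iii), the left side of \eqref{eq:slope} is identically zero. The strict inequality in \eqref{eq:slope} therefore cannot be replaced by a weak one.

\medskip

We now fix the cap, and impose none of (M), (R) and (S). Given a reduced form $\kappa$ of $o$, let $\beta(\kappa)$ be the smallest number $\beta\ge\max_i\sup|T_i|$ such that
\begin{equation}\label{eq:dual}
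\Big|\E\big[T_i(v_i)\varphi(v_i)\big]\Big|\le\beta\;\E\Big|\E\big[\varphi(v_i)\mid y\big]\Big|\qquad\text{for all $i$ and all continuous }\varphi:V_i\to\R.
\end{equation}
If there is no such number, set $\beta(\kappa)=\infty$. Inequality \eqref{eq:dual} says that a statistic of the type can be correlated with the expected payment only to the extent that the aftermarket already learns about it. Let $\beta^*(o)$ be the infimum of $\beta(\kappa)$ over the reduced forms of $o$. This number is defined entirely in terms of mechanisms with hidden transfers.

Say that $o$ is \emph{approximable with cap $B$} if, for every $\varepsilon>0$, some public transfers mechanism with cap $B$ has an $\varepsilon$-equilibrium whose outcome is within $\varepsilon$ of $o$.

\begin{thm}[Uniformly Bounded Transfers]\label{thm:bounded}
Let $o$ be a signaling outcome and let $0<B<\infty$.
\begin{enumerate}[label=(\roman*)]
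\item The outcome $o$ is approximable with cap $B$ if and only if $B\ge\beta^*(o)$.
\item If $B>\beta^*(o)$, then $o$ itself is the outcome of an exact equilibrium of a public transfers mechanism with cap $B$.
\end{enumerate}
\end{thm}

\begin{proof}
We start with (ii). Choose a reduced form $\kappa$ with $\beta=\beta(\kappa)<B$, and give $Y$ the induced distribution of $y$. By \eqref{eq:dual}, the map $\E[\varphi(v_i)\mid y]\mapsto\E[T_i(v_i)\varphi(v_i)]$ is a well-defined linear functional of norm at most $\beta$ on a subspace of $L^1(Y)$. By the Hahn--Banach theorem and the duality between $L^1$ and $L^\infty$, there is a Borel function $\tau_i:Y\to[-\beta,\beta]$ with
\[
\E[T_i(v_i)\varphi(v_i)]=\E\big[\tau_i(y)\,\E[\varphi(v_i)\mid y]\big]=\E[\tau_i(y)\varphi(v_i)]
\]
for all continuous $\varphi$. So the expectation of $\tau_i(y)$ after the report $r$ equals $T_i(r)$ for all $r$ outside a Borel $P_i$-null set $N_i$.

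Draw $y=(k,F)$ from $\kappa(\cdot\mid\mathbf r)$. Charge agent $i$ the amount $\tau_i(y)$ if $r_i\notin N_i$, and $T_i(r_i)$ otherwise. Publish $y$ and the charges. Under truthful reporting the charges are almost surely a function of $y$, so the belief $F$ is consistent with Bayes' rule. Every type $v$ then obtains $W_i(v,r)-T_i(r)$ from every report $r$. Truthful reporting is thus an equilibrium with outcome $o$, and Lemma \ref{lem:code} with $\gamma=B-\beta$ proves (ii).

\medskip
For the ``if'' part of (i), apply (ii) with a cap $B'>B$ and multiply all transfers by $B/B'$. The aftermarket's information is unchanged, and each transfer moves by at most $B'-B$. This gives a $2(B'-B)$-equilibrium with cap $B$ whose outcome is within $B'-B$ of $o$. Now let $B'\downarrow B$.

\medskip
For the ``only if'' part, take $1/m$-equilibria with cap $B$ whose outcomes are within $1/m$ of $o$. Let $\mu_m$ be the equilibrium distribution of $(\mathbf v,y,\mathbf t)$ on the compact metric space $V\times Y\times[-B,B]^n$. Along a subsequence, $\mu_m$ converges weakly to some $\mu$, whose marginal on $V$ is $P$.

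For continuous functions $\zeta$ and $\phi$, the function $\zeta(y,\mathbf t)\big(\phi(\mathbf v)-\int\phi\,dF\big)$ is continuous. By Bayes' rule it has mean zero under each $\mu_m$, and hence under $\mu$. So under $\mu$, $F$ is the conditional distribution of $\mathbf v$ given $(y,\mathbf t)$, and also given $y$ alone. Next, multiply by continuous functions of the conditioning types and pass to the limit. Because the outcomes converge uniformly, this gives, almost surely,
\begin{gather}
\mu(k\mid\mathbf v)=x(k\mid\mathbf v),\qquad\E_\mu[t_i\mid v_i]=T_i(v_i),\label{eq:lim1}\\
\E_\mu[u_i(v_i,y)\mid v_i]-T_i(v_i)=U_i(v_i).\label{eq:lim2}
\end{gather}
For each fixed type $v'\in V_i$, the $1/m$-equilibrium condition gives $\E_{\mu_m}[u_i(v',y)-t_i\mid v_i]\le U_i(v')+2/m$. Using nonnegative test functions, we obtain, almost surely,
\begin{equation}\label{eq:lim3}
\E_\mu[u_i(v',y)\mid v_i]-T_i(v_i)\le U_i(v').
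\end{equation}

Let $\kappa'$ be a conditional distribution of $y$ given $\mathbf v$ under $\mu$, and use it to evaluate the conditional expectations in \eqref{eq:lim2} and \eqref{eq:lim3}. Both sides of \eqref{eq:lim3} are continuous in $v'$. Hence there is a Borel null set $N_i\subset V_i$ outside which \eqref{eq:lim2} holds and \eqref{eq:lim3} holds for all $v'$. Let $N\subset V$ be the null set of profiles at which $\kappa'$ does not have allocation probabilities $x$. By Fubini's theorem we can enlarge $N_i$ so that the section of $N$ at every $r\notin N_i$ is $P_{-i}$-null.

To repair these null sets, take any reduced form $\kappa$ of $o$. Let $\kappa''=\kappa$ on $N\cup\{\mathbf v:v_i\in N_i\text{ for some }i\}$, and $\kappa''=\kappa'$ elsewhere. Then $\kappa''$ has allocation probabilities $x$ everywhere. It satisfies \eqref{eq:bayes} because it equals $\kappa'$ almost everywhere. The gross payoffs from a report $r\in N_i$ are those of $\kappa$, and the gross payoffs from a report $r\notin N_i$ are those of $\kappa'$. In either case $W_i(v,r)-T_i(r)\le U_i(v)$ for all $v$, with equality at $v=r$. So $\kappa''$ is a reduced form of $o$.

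By \eqref{eq:lim1} and the property of $F$ established above, every continuous $\varphi$ satisfies
\[
\big|\E[T_i(v_i)\varphi(v_i)]\big|=\big|\E_\mu[t_i\varphi(v_i)]\big|=\Big|\E_\mu\big[t_i\,\E_\mu[\varphi(v_i)\mid y]\big]\Big|\le B\,\E_\mu\big|\E_\mu[\varphi(v_i)\mid y]\big|.
\]
Also $\sup|T_i|\le B$, since $T_i$ is a uniform limit of functions bounded by $B$. Therefore $\beta^*(o)\le\beta(\kappa'')\le B$.
\end{proof}

We end with three applications.

\begin{example}[Resale]
As in \citet{Dworczak}, suppose that only the winner takes part in the aftermarket, and that her total payoff is nondecreasing in her type at each belief. Then (M) holds. Theorem \ref{thm:main}(i) applies to every signaling outcome with transfers of bounded variation, in particular to those with monotone transfers, whether or not it comes from a cutoff mechanism. The proof of this case uses only that $u_i$ is bounded and Borel. It thus also covers resale at a posted price that jumps as beliefs change.
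\end{example}

\begin{example}[Reputation through posterior moments]
Let $\Phi_i=\phi_i(v_i,k,\int g\,dF)$, where $g:V\to\R^d$ is continuous and $\phi_i(\cdot,k,\cdot)$ is $C^4$ on $\R\times\R^d$. Taylor's theorem gives (S), and the norm bound in (R) holds by compactness. If \eqref{eq:slope} holds, every signaling outcome can be approximated in exact equilibrium with error $O(1/B^2)$. Condition \eqref{eq:slope} is automatic when $\phi_i$ does not depend on $k$, or does not depend on $v_i$. This includes the linear signaling concerns of \citet{BP25}.
\end{example}

\begin{example}[A taste for privacy]
Suppose $\Phi_1$ depends only on $F$ and is strictly concave, and let $o$ be implemented without any signal. The outcome determines $\E[\Phi_1(F)]$. By Jensen's inequality, every reduced form of $o$ then has $F=P(\cdot\mid k)$ almost surely. The Hahn--Banach argument above shows that $\beta^*(o)<\infty$ exactly when each $T_i$ agrees almost everywhere with a linear combination of the functions $r\mapsto\Pr(k\mid v_i=r)$, $k\in K$. So uniformly bounded transfers suffice if and only if, for almost every type, the expected payment could be collected by prices that depend only on who receives the object.
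\end{example}

\begin{rem}[Revenue]
Every equilibrium outcome with public transfers is a signaling outcome \citep[Theorem 1(ii)]{BP26}. The mechanisms of Theorem \ref{thm:main} make no type worse off. Hence, under (R) and for any exogenous interim reservation payoffs, the supremum of expected revenue over exact equilibria is the same with public and with hidden transfers.
\end{rem}

\section{Conclusion}\label{sec:concl}

Under (R), or under (M) for transfers of bounded variation, a designer who must publish payments can come arbitrarily close to what she could do by hiding them, even when the agents optimize exactly. The error is at most of order $1/B$ in the cap on payments, and of order $1/B^2$ under (R) and (S). If the cap must stay bounded, approximation adds nothing: an outcome that can be approached with some fixed cap can be reached with any larger one.

Several questions remain. We do not know whether (M) alone suffices when expected transfers have unbounded variation. Like \citet{BP26}, we construct one equilibrium and make no claim about others. Our lotteries also rely on risk neutrality and need not satisfy ex post participation constraints. It would be useful to know how much public payments cost when agents are risk averse or can walk away after seeing the bill.

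\end{document}
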